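# How Approximate Can the Minimum Be? Solver Tolerance in Black-Box Differentially Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximate Minima Perturbation (AMP) builds a differentially private learner from any solver that reaches gradient norm $\gamma$. Its utility theorem charges for this tolerance with a term of order $\sqrt{\gamma}$. We ask what the charge has to be.**

We give two kinds of results for convex Lipschitz losses with a known bound on the norm of the minimizer. First, retuning AMP reduces the term to order $\gamma^{2/3}$ for smooth losses, and $O(\log\log n)$ solver calls on $n$ records make it linear in $\gamma$ without smoothness. Second, we prove matching lower bounds on this term, both for one call and for unlimited calls. They apply to every algorithm that reaches the data only through the solver and is private for every solver. They allow arbitrary coercive convex perturbations and arbitrary post-processing, and they assume that $\gamma$ and $\delta$ are small, $n$ is at least the dimension, and the dimension is $\Omega(\log(1/\delta))$.

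## I. Introduction

A convenient way to train a model with differential privacy (DP) [2] is to wrap an existing optimizer. The wrapper changes the objective, calls the optimizer, and randomizes the answer. Real optimizers stop early, and the point where they stop can depend on the data in ways that the wrapper cannot inspect. The wrapper must therefore hide the optimizer's error as well as the influence of each record. This paper determines the cost of hiding that error.

### A. Approximate Minima and their Cost

Objective perturbation [3], [4] is private when the perturbed objective is minimized exactly. Iyengar et al. [1] lifted this requirement with AMP, which accepts any point with gradient norm at most $\gamma$ and adds Gaussian noise to it.

Consider $n$ losses on $\mathbb R^p$ that are convex, $L$-Lipschitz and $\beta$-smooth, with Hessians of rank at most $r$. Let $R$ bound the norm of an empirical minimizer, and let $K=\ln(1/\delta)$. Provided its choice of regularization meets the algorithm's constraint, Theorem 2 of [1] bounds the expected excess empirical risk by

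$$O\left(\frac{RL\sqrt{rpK}}{n\epsilon}+R\sqrt{\frac{L\gamma\sqrt{pK}}{\epsilon}}\right).\tag{1}$$

We call the second summand the *tolerance term*. With the other parameters fixed, (1) gives risk $O(1/n)$ only if $\gamma=O(n^{-2})$.

### B. Main Contributions

Define

$$t=\frac{\gamma\sqrt{rK}}{\epsilon},\qquad \Phi(t)=\min\left\{\sqrt{Lt},\ (\beta Rt^2)^{1/3}\right\}.$$

Suppose that each loss depends on at most $r$ linear functions of the model. Generalized linear models (GLMs) have $r=1$, and general losses have $r=p$.

- **A sharper theorem for AMP.** For $t\le\min\{L,\beta R\}$, a new choice of regularization reduces the tolerance term to $R\Phi(t)$, which does not involve $p$ (Theorem 3).
- **More calls.** With $k$ calls, the exponent of $\gamma+L/n$ in the risk is $1-2^{-k}$, or $1-1/(2^{k+1}-1)$ under smoothness. With $\lceil\log_2\log_2 n\rceil$ calls the risk is $O(R(\gamma+L/n)\sqrt{pK}/\epsilon)$ for all convex Lipschitz losses (Theorems 1 and 2).
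- **Matching lower bounds.** Our main result concerns algorithms that see the data only through the solver and are private for every solver. For small $\gamma$ and $\delta$, $p=\Omega(K)$ and $nr\ge p$, one call forces risk $\Omega(R\Phi(t))$. Any number of calls forces risk $\Omega(R\min\{\gamma\sqrt{pK}/\epsilon,\Phi(t)\})$ (Theorem 4).

**Table I.** Tolerance that suffices for risk $O(1/n)$ on smooth GLMs, with the other parameters fixed. Necessity is in the sense of Theorem 4.

| Method | Sufficient $\gamma$ | Necessary? |
|---|---|---|
| AMP as analyzed in [1] | $n^{-2}$ | No |
| AMP, retuned | $n^{-3/2}$ | Yes, for one call |
| Algorithm 1 | $n^{-1}$ | Yes, for any number of calls |

## II. Related Work

Objective perturbation is due to Chaudhuri et al. [3] and Kifer et al. [4], and optimal private rates to Bassily et al. [5]. Redberg et al. [6] pointed out that the standard privacy proof for Gaussian objective perturbation needs GLM structure, and proved that AMP is private for GLMs. We rely on the privacy of AMP only for GLMs.

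Inexact objective perturbation also appears in [7]. Cortild and Cartis [8] perturb the objective by a random quadratic. Watkins and Arora [9] avoid output noise by analyzing one specific solver, gradient descent.

Our upper bounds combine known ideas. Algorithm 1 is a form of the iterative localization of Feldman, Koren and Talwar [10]. Their Phased ERM already permits inexact solves, and uses logarithmically many phases to bound population risk. Their reduction for strongly convex losses uses $\log\log n$ stages. Charging output noise through smoothness is known to give an exponent of $2/3$ for output perturbation [11], and this charge is known to be dimension-free for GLMs [12], [13]. We use these ideas to obtain an explicit trade-off between tolerance and calls.

We know of no earlier lower bound in terms of solver tolerance. Menart and Nikolov [14] study a different resource, the number of queries to private gradient oracles. Our proofs end in a reconstruction attack in the spirit of Dinur and Nissim [15], and obtain the factor $\sqrt K$ from group privacy, as do Steinke and Ullman [16]. The main new step shows that an accurate one-call algorithm must nearly repeat part of the solver's answer, whichever convex perturbation it uses.

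## III. Preliminaries

Datasets $D=(z_1,\dots,z_n)$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. Throughout, $n\ge3$, $0<\epsilon\le1$, $0<\delta\le1/e$ and $\gamma>0$. Vector norms are Euclidean, matrix norms are spectral, and all maps are Borel.

**Losses.** The class $\mathcal C(L,\beta,r)$ consists of the convex, $L$-Lipschitz, $\beta$-smooth functions on $\mathbb R^p$ that depend only on the projection of $\theta$ onto a subspace of dimension at most $r$. Here $1\le r\le p$, and the subspace may vary with the record. We allow $\beta=\infty$, meaning no smoothness assumption.

The empirical loss is $F(\theta)=\frac1n\sum_i\ell(\theta;z_i)$. Utility statements concern datasets for which $F$ has a minimizer $\hat\theta$ with $\|\hat\theta\|\le R$, where $R$ is known. The *risk* is $\mathbb E F(\theta_{out})-F(\hat\theta)$.

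**Definition 1** (Solver)**.** A *query* is a proper closed convex function $\psi$ with bounded sublevel sets. Whenever $F+\psi$ has a minimizer, a *$\gamma$-solver* returns a point at which $F+\psi$ has a subgradient of norm at most $\gamma$. Its choice may depend arbitrarily on $D$, the queries so far, and its own coins.

**Definition 2** (Black-box privacy)**.** An algorithm is *black-box private* if it accesses $D$ only through the solver's answers and is $(\epsilon,\delta)$-DP with every $\gamma$-solver. Only its final output is released.

AMP makes the single query $\psi(\theta)=\frac\lambda2\|\theta\|^2+\langle b_1,\theta\rangle$ and adds $b_2$ to the answer. Here $\lambda$ is $\Lambda/n$ in the notation of [1], and $b_i\sim\mathcal N(0,\sigma_i^2I)$, with

$$\sigma_1=\Theta\Big(\frac{L\sqrt K}{n\epsilon}\Big),\qquad\sigma_2=\Theta\Big(\frac{\gamma\sqrt K}{\lambda\epsilon}\Big),\qquad\lambda=\Omega\Big(\frac{r\beta}{n\epsilon}\Big).\tag{2}$$

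We use two standard facts. First, a point at which a $\lambda$-strongly convex function has a subgradient of norm at most $\gamma$ is within $\gamma/\lambda$ of the minimizer, and its value is within $\gamma^2/(2\lambda)$ of the minimum. Second, for $\epsilon<1$, adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $(\epsilon,\delta)$-DP if $\sigma\ge\Delta\sqrt{2\ln(2/\delta)}/\epsilon$ [17, Theorem A.1].

## IV. Iterated Minima Perturbation

Each call in Algorithm 1 repairs the loss caused by the preceding noise. The regularization grows from call to call, so the solver has less freedom and less noise is needed. Let

$$s=\Big(\gamma+\frac Ln\Big)\frac{\sqrt{pK}}{\epsilon}.$$

> **Algorithm 1: Iterated Minima Perturbation**
>
> **Input:** a $\gamma$-solver, the number of calls $k$, and a parameter $A>0$.
>
> 1. Set $\bar\theta_0=0$.
> 2. For $j=1,\dots,k$:
>    - Set $\lambda_j=32^jA^{2^j-1}s/R$ and $\sigma_j=4^{j+1}s/(\lambda_j\sqrt p)$.
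>    - Let $\theta_j$ be the answer to the query $\frac{\lambda_j}2\|\theta-\bar\theta_{j-1}\|^2$.
>    - Set $\bar\theta_j=\theta_j+\mathcal N(0,\sigma_j^2I)$.
> 3. Output $\theta_{out}=\bar\theta_k$.

**Theorem 1** (Privacy guarantee)**.** *Algorithm 1 is black-box private for convex $L$-Lipschitz losses.*

*Proof.* Fix the solver's coins. Given $\bar\theta_1,\dots,\bar\theta_{j-1}$, the first $j$ queries are fixed, so $\theta_j$ is a function of $D$.

Neighboring empirical losses differ by a $2L/n$-Lipschitz function. By strong convexity, the exact minimizers for query $j$ are at distance at most $2L/(n\lambda_j)$. Hence $\theta_j$ has sensitivity at most $2(\gamma+L/n)/\lambda_j$.

Since $4^{j+1}K\ge2\ln(2^{j+1}/\delta)$, releasing $\bar\theta_j$ is $(2^{-j}\epsilon,2^{-j}\delta)$-DP. Adaptive composition [17] completes the proof. □

**Theorem 2** (Utility guarantee)**.** *Let the losses lie in $\mathcal C(L,\beta,r)$, and define*

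$$A_k=\min\left\{\Big(\frac{L\sqrt{r/p}}{s}\Big)^{1/2^k},\ \Big(\frac{\beta Rr}{ps}\Big)^{1/(2^{k+1}-1)}\right\}.$$

*(a) With $A=\max\{1,A_k\}$, Algorithm 1 has risk at most $274RsA$. For $k=\lceil\log_2\log_2n\rceil$, this is at most $548Rs$.*

*(b) If $t\le\min\{L,\beta R\}$, then with $k=1$ and $A=A_1$ the risk is at most $18R\,\Phi(s\sqrt{r/p})$.*

In AMP, the objective noise already pays for the influence of a record, so only $\gamma$ enters $\Phi$.

**Theorem 3** (Utility of AMP)**.** *Let the losses lie in $\mathcal C(L,\beta,r)$ with $\beta<\infty$, and let $t\le\min\{L,\beta R\}$. Run AMP with*

$$\lambda=\Theta\Big(\frac{L\sqrt{pK}}{n\epsilon R}+\frac{r\beta}{n\epsilon}+\frac{\Phi(t)}R\Big),$$

*with a constant large enough to meet (2). Its risk is*

$$O\Big(\frac{RL\sqrt{pK}}{n\epsilon}+\frac{r\beta R^2}{n\epsilon}+R\Phi(t)\Big).$$

*If the subspace condition is replaced by continuous Hessians of rank at most $r$, the same holds with $\Phi(t)$ replaced by $\min\{(L\gamma\sqrt{pK}/\epsilon)^{1/2},(\beta Rt^2)^{1/3}\}$.*

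The proviso attached to (1) implies that $r\beta R^2/(n\epsilon)$ is at most of order (1). Thus the bound of Theorem 3 is never worse in order. Theorems 2 and 3 are proved in Appendix A.

## V. Lower Bounds

In this section, a record may carry any twice continuously differentiable loss in $\mathcal C(L,\beta,r)$.

**Theorem 4** (Cost of tolerance)**.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$\delta\le\min\{\epsilon^2,10^{-8}\},\qquad p\ge CK,\qquad nr\ge p,\qquad t\le\min\Big\{\frac LK,\frac{\beta R}{K^{3/2}}\Big\}.$$

*Then every black-box private algorithm has, on some dataset with $\|\hat\theta\|\le R$, risk at least*

*(a) $cR\min\{\gamma\sqrt{pK}/\epsilon,\ \Phi(t)\}$, however many calls it makes;*

*(b) $cR\,\Phi(t)$, if it makes at most one call.*

Combining Theorems 1, 2 and 4 gives the following.

**Corollary 1.** *Under the assumptions of Theorem 4, let $\gamma\ge L/n$. The minimax risk of black-box private algorithms is $\Theta(R\Phi(t))$ with one call. It is $\Theta(R\min\{\gamma\sqrt{pK}/\epsilon,\Phi(t)\})$ with a budget of $\lceil\log_2\log_2n\rceil$ or more calls.*

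For GLMs, Theorems 3 and 4(b) also match in the tolerance term when $\gamma<L/n$.

We now prove Theorem 4. Write $\Phi=\Phi(t)$. The assumptions give

$$\Phi^2\le Lt,\qquad\Phi^3\le\beta Rt^2,\qquad\Phi\ge t\sqrt K.\tag{3}$$

Fix a black-box private algorithm, and set $m=\lceil K\rceil$, $\Gamma=\gamma K/(8\epsilon)$ and $\xi=10^{-6}$. Note that $t\sqrt{m/r}\le12\Gamma$.

### A. What Privacy Forbids

Let $r\le d\le p$ be an integer. Call $F(\theta)=\sum_if_i((V\theta)_i)$ *$d$-admissible* if it has at most $d$ terms, $\|V\|\le4$, and each $f_i$ is convex, twice continuously differentiable and bounded below, with

$$|f_i'|\le\frac{L\sqrt r}{16d},\qquad f_i''\le\frac{\beta r}{64d}.\tag{4}$$

Every such $F$ is an empirical loss. To see this, split the terms into $n_0=\lceil d/r\rceil\le n$ groups of size at most $r$. Give each group to $\lfloor n/n_0\rfloor$ records, multiplied by $n/\lfloor n/n_0\rfloor\le4d/r$, and give the remaining records zero loss. By (4), every resulting loss lies in $\mathcal C(L,\beta,r)$.

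Let $P_F$ be the law of the output when each query $\psi$ is answered by the least-norm exact minimizer of $F+\psi$.

**Lemma 1.** *Let $F,F'$ be $d$-admissible with the same $V$, and let $F-F'$ be $\Gamma$-Lipschitz. Then $P_F(S)\le\delta^{-1/4}P_{F'}(S)+0.1$ for every event $S$.*

*Proof.* First suppose that $F-F'$ is $\gamma$-Lipschitz. Let $D$ have empirical loss $F$, and obtain a neighbor $D'$ by adding the constant $1$ to one loss. Consider the solver that minimizes $F'+\psi$ on $D'$ and is exact on every other dataset. Since $\|\nabla F-\nabla F'\|\le\gamma$, it is a $\gamma$-solver. Hence $P_F(S)\le e^\epsilon P_{F'}(S)+\delta$.

In general, interpolate linearly from $F$ to $F'$ in $N=\lceil K/(8\epsilon)\rceil\le K/(4\epsilon)$ equal steps. The intermediate functions are admissible, so

$$P_F(S)\le e^{N\epsilon}\big(P_{F'}(S)+N\delta\big).$$

Finally, $e^{N\epsilon}\le\delta^{-1/4}$ and $N\delta^{3/4}\le K\delta^{1/4}/4\le0.1$. □

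**Lemma 2** (No reconstruction)**.** *Let $q\ge m$, and let $F_\phi$, for $\phi\in[0,1)^q$, be $d$-admissible with a common $V$. Suppose that changing any $m$ coordinates of $\phi$ changes $F_\phi$ by a $\Gamma$-Lipschitz function. Draw $\phi$ uniformly, and let $\hat\phi$ be a function of an output drawn from $P_{F_\phi}$. Call coordinate $i$ recovered if $\hat\phi_i$ is within $0.02$ of $\phi_i$ modulo $1$. Then the expected fraction of recovered coordinates is at most $0.9$.*

*Proof.* Suppose not, and draw a uniformly random set $T$ of $m$ coordinates. By Markov's inequality, at least half of $T$ is recovered with probability at least $0.8$.

Now draw the output from $P_{F_{\phi'}}$, where $\phi'$ is $\phi$ with the coordinates in $T$ resampled. Given $T$, this output is independent of $\phi_T$. The same event then has probability at most $2^m(0.04)^{m/2}=0.4^m\le\delta^{0.9}$.

Averaging Lemma 1 over $T,\phi,\phi'$ gives $0.8\le\delta^{0.65}+0.1$, which is false. □

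### B. Staircase Losses

Fix $h,\rho>0$ and $0<w\le\xi\rho/2$. For a phase $\varphi\in[0,1)$, let

$$W_\varphi=w\big(\varphi+\mathbb Z+[0,0.01]\big).$$

Define a continuously differentiable, nondecreasing staircase $u_\varphi$ as follows. It starts at $-2\rho$. It rises by $w$, with slope at most $200$, across each interval of $W_\varphi$ whose left endpoint lies in $[-2\rho,2\rho]$. It is constant elsewhere.

Then $u_\varphi(x)$ is within $2w$ of the projection of $x$ onto $[-2\rho,2\rho]$. Also, $u_\varphi$ takes only finitely many values outside $W_\varphi$.

For $|a|\le\rho$, put

$$f_{a,\varphi}(x)=h\int_0^x\big(u_\varphi(v)-a\big)\,dv.$$

This function is convex, with $|f'|\le4h\rho$ and $f''\le200h$. Moreover, $f'\ge\xi h\rho$ to the right of $a+2\xi\rho$, and $f'\le-\xi h\rho$ to the left of $a-2\xi\rho$. So its minimizers lie in $[-2\rho,2\rho]$, and

$$|x-a|>3\xi\rho\quad\Longrightarrow\quad f_{a,\varphi}(x)-\min f_{a,\varphi}\ge\xi^2h\rho^2.\tag{5}$$

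### C. Any Number of Calls

*Proof of Theorem 4(a).* Set

$$\Psi=\min\{t\sqrt{p/r},\Phi\},\qquad d=\min\{p,\lceil Cr\Phi^2/t^2\rceil\}.$$

For $C\ge2$, (3) gives $d\ge\max\{r,m\}$. Also $\Psi\le t\sqrt{d/r}$ and $d/r\le2C\Phi^2/t^2$.

Take $\rho=R/(10\sqrt d)$, $w=\xi\rho/2$ and $h=c_0\Psi/R$, for a small constant $c_0$. Let

$$F_a(\theta)=\sum_{i=1}^df_{a_i,0}(\theta_i),\qquad a\text{ uniform on }[-\rho,\rho)^d.$$

This function has a minimizer of norm at most $R$. By (3),

$$\frac{4h\rho d}{\sqrt r}=O\Big(\frac{c_0\Phi^2}t\Big)=O(c_0L),\qquad\frac{200hd}r=O\Big(\frac{c_0\Phi^3}{Rt^2}\Big)=O(c_0\beta).$$

So $F_a$ is $d$-admissible for small $c_0$. Changing $m$ coordinates of $a$ changes the gradient by at most $2h\rho\sqrt m\le c_0t\sqrt{m/r}\le\Gamma$.

Suppose the risk were at most $\xi^3h\rho^2d$ for every $a$. By (5), the expected fraction of coordinates with $|\theta_{out,i}-a_i|>3\xi\rho$ would be at most $\xi$. This contradicts Lemma 2 with $\phi_i=(a_i+\rho)/(2\rho)$. Hence some $a$ has risk greater than $\xi^3c_0R\Psi/100$. □

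### D. One Call

The hard instance is a narrow valley with a random orientation and a staircase along its floor. The solver's answer tends to land on the steps, so it reveals their phases. To hide the phases, the algorithm would have to move along the valley. One answer does not tell it which directions stay in the valley.

Set $d=\max\{r,\lceil CK\rceil\}$, $q=\lfloor d/2\rfloor$ and $C_1=3\cdot26^8$. Define

$$\rho=\frac R{10\sqrt q},\qquad w=\frac{c_1Rt}{\Phi\sqrt r},\qquad\kappa=\frac{\xi w}{C_1},\qquad h=\frac{c_0\Phi}R.$$

We first choose $C$ large, then $c_1$ small, and then $c_0$ small. By (3), $w\le c_1R/\sqrt{rK}$. Since $d\le2CrK$, a small $c_1$ ensures $w\le\xi\rho/2$.

Draw the following independently:

- $a$ uniform on $[-\rho,\rho]^q$, and $\phi$ uniform on $[0,1)^q$;
- $\mu\sim\mathcal N(0,\rho^2I_q)$;
- a $q\times q$ matrix $M$ with independent $\mathcal N(0,1/q)$ entries.

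Write $(x,y)\in\mathbb R^q\times\mathbb R^q$ for the first $2q$ coordinates of $\theta$. With $H(v)=h\rho^2\sqrt{1+v^2/\kappa^2}$, define

$$F(\theta)=\sum_{i=1}^qf_{a_i,\phi_i}(x_i)+\sum_{i=1}^qH\big((y-Mx-\mu)_i\big).\tag{6}$$

All $2q$ terms can be minimized simultaneously.

Let $\mathcal E$ be the event that $\|M\|\le3$ and $\|\mu\|\le2\rho\sqrt q$. By standard Gaussian concentration, $\Pr[\mathcal E^c]\le2e^{-q/2}$. On $\mathcal E$, the function $F$ has a minimizer of norm at most $10\rho\sqrt q=R$, and the map $(x,y)\mapsto(x,y-Mx)$ has norm at most $4$.

The first and second derivatives of the scalar functions in (6) are bounded, respectively, by

$$\frac{h\rho^2}\kappa=O\Big(\frac{c_0\Phi^2\sqrt r}{c_1tq}\Big),\qquad\frac{h\rho^2}{\kappa^2}=O\Big(\frac{c_0\Phi^3r}{c_1^2Rt^2q}\Big).$$

By (3), $F$ is therefore $d$-admissible on $\mathcal E$ when $c_0$ is small. Changing $m$ phases changes the gradient by at most $4hw\sqrt m=4c_0c_1t\sqrt{m/r}\le\Gamma$. Thus Lemma 2 applies for each fixed $(a,M,\mu)$ in $\mathcal E$.

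From now on, $(x,y)$ denotes the exact solver's answer, and $(x',y')$ the corresponding coordinates of the algorithm's output. Say that the output is *in the valley* if at least $q/2$ coordinates of $y'-Mx'-\mu$ have magnitude at most $\kappa$. Define

$$\|v\|_x^2=v^T\Big(qI+\frac{xx^T}{\rho^2}\Big)^{-1}v=\min_{\tau\in\mathbb R}\Big\{\frac{\|v-\tau x\|^2}q+\rho^2\tau^2\Big\}.\tag{7}$$

**Lemma 3** (Staying near the answer)**.** *For $q\ge4$ and any one-call algorithm, the probability that the output is in the valley and $\|x'-x\|_x>C_1\kappa$ is at most $2^{-q}$.*

*Proof.* Fix $\phi$ and the algorithm's coins. The query $\psi$ is then fixed, and the output is a function of the answer.

Minimizing $\psi$ over the unused coordinates gives a query on $\mathbb R^{2q}$. The unused coordinates of the least-norm answer are a function of $(x,y)$. So we may assume $p=2q$.

*Uniqueness.* For fixed $M$ and $\mu$, the value $\min(F+\psi)$ is concave in $a$, and each minimizer supplies the supergradient $-hx$. Hence $x$ is unique for almost every $a$. Strict convexity of $H$ then makes $y$ unique.

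*Change of variables.* We use Minty's parametrization [18]. For $\zeta\in\mathbb R^{2q}$, put

$$(x,y)=\operatorname{prox}_\psi(\zeta),\qquad(g_x,g_y)=\operatorname{prox}_\psi(\zeta)-\zeta.$$

This is a Lipschitz bijection from $\mathbb R^{2q}$ onto the pairs $(\theta,g)$ with $-g\in\partial\psi(\theta)$. The minimizers of $F+\psi$ correspond exactly to the $\zeta$ for which $\nabla F(x,y)=(g_x,g_y)$.

That equation holds if and only if $\zeta$ lies in the open set $\Omega=\{\|g_y\|_\infty<h\rho^2/\kappa\}$ and

$$a=u_\phi(x)-\frac{g_x+M^Tg_y}h,\qquad\mu=y-Mx-(H')^{-1}(g_y),\tag{8}$$

where scalar functions act coordinatewise. The map $\zeta\mapsto(a,\mu)$ in (8) is locally Lipschitz and is affine in $M$. Wherever $\operatorname{prox}_\psi$ is differentiable, hence almost everywhere, its Jacobian determinant $J(\zeta,M)$ is a polynomial in $M$ of degree at most $2q$.

By uniqueness and the area formula [19], the pair $(\zeta,M)$ has density

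$$\pi_M(M)\,\pi_a(a)\,\pi_\mu(\mu)\,|J(\zeta,M)|,\qquad\zeta\in\Omega.\tag{9}$$

Here the $\pi$'s are the prior densities, and $a,\mu$ are given by (8).

*Conditioning.* Fix $\zeta$. This fixes $x$ and $v=x'-x$, and we may assume $\|v\|_x>C_1\kappa$. Choose an orthonormal basis $e_1,\dots,e_q$ with $g_y$ a multiple of $e_q$, and also condition on $M^Te_q$. By (8), this fixes $a$.

By (9), the remaining vectors $M^Te_1,\dots,M^Te_{q-1}$ have conditional law proportional to $|J|\,d\nu$, where $\nu$ is the probability measure proportional to $\pi_M\pi_\mu$. Completing the square shows that, under $\nu$, these vectors are independent Gaussians with covariance $(qI+xx^T/\rho^2)^{-1}$.

*The probability under $\nu$.* By (8),

$$y'-Mx'-\mu=y'-y+(H')^{-1}(g_y)-Mv.$$

Under $\nu$, this vector is Gaussian with covariance $\|v\|_x^2(I-e_qe_q^T)$.

Restrict it to any $j=\lceil q/2\rceil$ standard coordinates. The restriction has a $(j-1)$-dimensional orthogonal projection with covariance $\|v\|_x^2I$. If all $j$ coordinates have magnitude at most $\kappa$, this projection lies in a ball of radius $\kappa\sqrt j$. Multiplying the volume of the ball by the maximum density bounds the probability by

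$$\Big(\sqrt{\frac{ej}{j-1}}\,\frac\kappa{\|v\|_x}\Big)^{j-1}\le(3/C_1)^{q/4}.$$

A union bound shows that the event $B$ of being in the valley has $\nu(B)\le2^q\,26^{-2q}$.

*The weight $|J|$.* Gaussian hypercontractivity [20, Theorem 5.10] states that a polynomial $Q$ of degree at most $l$ in Gaussian variables satisfies $\|Q\|_4\le3^{l/2}\|Q\|_2$. Combined with Hölder's inequality $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$, it gives $\|Q\|_2\le3^l\|Q\|_1$. By Cauchy–Schwarz, the conditional probability of $B$ is

$$\frac{\int_B|J|\,d\nu}{\int|J|\,d\nu}\le3^{2q}\sqrt{\nu(B)}\le\Big(\frac{9\sqrt2}{26}\Big)^q\le2^{-q}.$$

Conditioning values for which the denominator vanishes have probability zero. Averaging over the conditioning proves the lemma. □

Let $I$ be an independent, uniformly random index in $\{1,\dots,q\}$.

**Lemma 4** (Landing on the steps)**.** *We have*

$$\Pr[x_I\in W_{\phi_I}]\ge\Pr\big[|u_{\phi_I}(x_I)-a_I|\le5\xi\rho\big]-5\xi.$$

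*Proof.* Condition on $I=i$, on the algorithm's coins, and on every parameter except $a_i$. Write $X(\alpha)$ for the value of $x_i$ when $a_i=\alpha$, and let $U(\alpha)=u_{\phi_i}(X(\alpha))$.

Removing the term $f_{a_i,\phi_i}$ from $F+\psi$ leaves a convex function that does not depend on $\alpha$. At the solver's answer, this function has a subgradient with $h(\alpha-U(\alpha))$ in coordinate $i$ and zeros elsewhere. For $\alpha<\alpha'$, monotonicity of subgradients gives

$$\big(\alpha'-\alpha-U(\alpha')+U(\alpha)\big)\big(X(\alpha')-X(\alpha)\big)\ge0.$$

Since $u_{\phi_i}$ is nondecreasing, this rules out $X(\alpha')<X(\alpha)$. It follows that $0\le U(\alpha')-U(\alpha)\le\alpha'-\alpha$.

Thus $U$ is nondecreasing and $1$-Lipschitz. On $\{\alpha:X(\alpha)\notin W_{\phi_i}\}$ it takes finitely many values, so its derivative vanishes almost everywhere on that set. Consequently, $\{\alpha:X(\alpha)\in W_{\phi_i}\}$ has measure at least $U(\rho)-U(-\rho)$.

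Let $\{\alpha:|U(\alpha)-\alpha|\le5\xi\rho\}$ have measure $2\rho\eta$. Its diameter is at least its measure, so $U(\rho)-U(-\rho)\ge2\rho\eta-10\xi\rho$. Divide by $2\rho$ and average over the conditioning. □

*Proof of Theorem 4(b).* Let $E=h\rho^2q=c_0R\Phi/100$. Suppose that the risk is at most $\xi^3E$ on every dataset with $\|\hat\theta\|\le R$.

By (5),

$$\Pr\big[\mathcal E,\ |x'_I-a_I|>3\xi\rho\big]\le\xi.$$

An output outside the valley has excess loss at least $(\sqrt2-1)E/2\ge E/5$. So the probability that $\mathcal E$ holds and the output is outside the valley is at most $5\xi^3$.

Apart from an event of probability $2^{-q}$, Lemma 3 shows that an output in the valley has $\|x'-x\|_x\le\xi w$. By (7), we can then write

$$x'=(1+\tau)x+v',\qquad|\tau|\le\xi w/\rho,\qquad\|v'\|^2\le\xi^2w^2q.$$

At most a fraction $\xi$ of the coordinates have $|v'_i|>\sqrt\xi\,w$. If $|v'_I|\le\sqrt\xi\,w$ and $|x'_I-a_I|\le3\xi\rho$, then $|x_I|\le2\rho$, and therefore

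$$|x'_I-x_I|\le2\xi w+\sqrt\xi\,w\le0.01w.$$

For large $C$, it follows that the event

$$\mathcal G=\mathcal E\cap\{|x'_I-a_I|\le3\xi\rho\}\cap\{|x'_I-x_I|\le0.01w\}$$

fails with probability at most $2e^{-q/2}+2\xi+5\xi^3+2^{-q}\le3\xi$.

On $\mathcal G$, we have $|u_{\phi_I}(x_I)-a_I|\le2w+0.01w+3\xi\rho\le5\xi\rho$. Lemma 4 now gives $\Pr[x_I\in W_{\phi_I}]\ge1-8\xi$.

When both $\mathcal G$ and $x_I\in W_{\phi_I}$ hold, the estimate $\hat\phi_I=x'_I/w$ is within $0.02$ of $\phi_I$ modulo $1$. So, with probability at least $1-11\xi$, the event $\mathcal E$ holds and coordinate $I$ is recovered. Lemma 2, applied conditionally on $(a,M,\mu)$, bounds this probability by $0.9$.

This contradiction shows that some dataset has risk greater than $\xi^3c_0R\Phi/100$. □

### E. Discussion

**A different regularizer cannot replace extra calls.** Theorem 4(b) allows secret random quadratics, polyhedral penalties and hard constraints, followed by any post-processing. None of these improves the order of the tolerance term of retuned AMP.

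**The bounds concern black-box use.** They require privacy with every $\gamma$-solver, which is the guarantee AMP is designed to give. They do not apply to algorithms that evaluate gradients themselves, call the solver on subsets of the data, or analyze a particular solver as in [9].

**Some questions remain open.** We do not prove that Theorem 2(a) is optimal for intermediate values of $k$, and Theorem 4 does not cover $p\ll\log(1/\delta)$. We have not optimized constants, and those in the lower bounds are very small.

## VI. Conclusion

The square-root tolerance term in the utility theorem of AMP can be improved. Under the assumptions of Theorem 4, the optimal term for one black-box call is $R\Phi(t)$, which has order $\gamma^{2/3}$ for smooth losses as $\gamma\to0$. With $O(\log\log n)$ calls the dependence becomes linear for all convex Lipschitz losses, and further calls cannot improve the order of the tolerance term.

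## Appendix

### A. Omitted Proofs

Both utility proofs use the following bound on the cost of the final noise.

**Lemma A.1** (Output noise)**.** *Let $b\sim\mathcal N(0,\sigma^2I)$. For losses in $\mathcal C(L,\beta,r)$ and any fixed $\theta$,*

$$\mathbb EF(\theta+b)-F(\theta)\le\min\{L\sigma\sqrt r,\ \beta r\sigma^2/2\}.$$

*If the subspace condition is replaced by continuous Hessians of rank at most $r$, the bound is $\min\{L\sigma\sqrt p,\ \beta r\sigma^2/2\}$.*

*Proof.* Each loss is affected only by a projection of $b$, which has mean zero and expected squared norm at most $r\sigma^2$. Lipschitz continuity and smoothness give the two bounds.

Under the Hessian condition, the Lipschitz bound is immediate, and $\operatorname{tr}\nabla^2F\le\beta r$. For a standard Gaussian vector $Z$, Gaussian integration by parts gives

$$\frac{d}{dv}\mathbb EF(\theta+\sqrt vZ)=\frac12\,\mathbb E\operatorname{tr}\nabla^2F(\theta+\sqrt vZ)\le\frac{\beta r}2.$$

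Integrate over $v\in(0,\sigma^2]$. □

*Proof of Theorem 2.* Compare the first answer with $\hat\theta$, and each later answer with the preceding answer:

$$F(\theta_1)\le F(\hat\theta)+\frac{\lambda_1R^2}2+\frac{\gamma^2}{2\lambda_1},$$

$$F(\theta_{j+1})\le F(\theta_j)+\frac{\lambda_{j+1}}2\|\theta_j-\bar\theta_j\|^2+\frac{\gamma^2}{2\lambda_{j+1}}.$$

The parameter choices give

$$\frac{\lambda_1R^2}2=16RsA,\qquad\frac{\lambda_{j+1}p\sigma_j^2}2=256\cdot2^{-j}RsA,\qquad\sigma_k\sqrt p\le RA^{1-2^k}.$$

By Lemma A.1, the final noise costs at most

$$\min\left\{LR\sqrt{r/p}\;A^{1-2^k},\ \beta R^2(r/p)A^{2-2^{k+1}}\right\},$$

which is at most $RsA$ whenever $A\ge A_k$.

For (a), $A\ge1$ and $\gamma\le s$ imply $\sum_j\gamma^2/(2\lambda_j)\le RsA$. The total is at most $(16+256+1+1)RsA$. Since $L/s\le n$, we have $A_k\le n^{1/2^k}\le2$ for $k=\lceil\log_2\log_2n\rceil$.

For (b), there are no intermediate terms, and $sA_1=\Phi(s\sqrt{r/p})\ge\Phi(t)\ge t\ge\gamma$. Thus $\gamma^2/(2\lambda_1)\le RsA_1$, and the total is at most $18RsA_1$. □

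*Proof of Theorem 3.* The solver's answer $\tilde\theta$ satisfies

$$F(\tilde\theta)+\frac\lambda2\|\tilde\theta\|^2+\langle b_1,\tilde\theta\rangle\le F(\hat\theta)+\frac{\lambda R^2}2+\langle b_1,\hat\theta\rangle+\frac{\gamma^2}{2\lambda}.$$

The last two terms on the left sum to at least $-\|b_1\|^2/(2\lambda)$, and $\mathbb E\langle b_1,\hat\theta\rangle=0$. By (2) and Lemma A.1, the risk is

$$O\left(\lambda R^2+\frac{L^2pK}{n^2\epsilon^2\lambda}+\frac{\gamma^2}\lambda+\min\Big\{\frac{Lt}\lambda,\frac{\beta t^2}{\lambda^2}\Big\}\right).$$

For the stated $\lambda$, the second term is $O(\lambda R^2)$. Since $\lambda=\Omega(\Phi(t)/R)$ and $\gamma\le t\le\Phi(t)$, the last two terms are $O(R\Phi(t))$. This proves the first claim.

Under the Hessian condition, the same calculation applies with the second bound of Lemma A.1. □
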